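# The Degree Hierarchy of Boolean Functions: Which Numbers Are Spectral Norms?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare's bound on the spectral norm $L$ of a decision tree is expressed through the *degrees* $\frac12[L(g)+1]$ of its nodes. We study the set of all numbers that occur as degrees of boolean functions. We show that this set is well-ordered, and that the degrees below $k+1$ have order type exactly $\omega^k$. The least degree above an integer $k$ is $k+2^{-2^{\Theta(k)}}$.

Our main theorem says that a comparison between the degree and a given rational number is witnessed on an affine subspace whose dimension does not depend on the function. Hence every bound on the spectral norm is characterized exactly by finitely many forbidden restrictions. For degree at most $k$, the largest of these has $2^{\Theta(k)}$ variables. We apply this to deciding whether a number is a spectral norm, and to proper learning.

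## 1 Introduction

Much work has gone into estimating the spectral norms of particular boolean functions. Here we look at the set of all the values that the norm can take.

### 1.1 Definitions

We identify the $n$-cube with $\mathbb F_2^n$ and write $\chi_z(x)=(-1)^{z\cdot x}$ for the parity functions. A real function $f$ on the cube has Fourier coefficients $\widehat f(z)=\mathbf E[f\chi_z]$ and spectral norm $L(f)=\sum_z|\widehat f(z)|$. It is *boolean* if its values are $\pm1$. Following Bellare [Be], we call
$$\deg(f)=\tfrac12[L(f)+1]$$
the *degree* of a boolean function. (Polynomial degree plays no role in this paper.) Let $D$ be the set of degrees of all boolean functions, on any number of variables.

A *flat* is a nonempty affine subspace. A *restriction* of $f$ is its restriction to a flat, viewed as a function on a cube of that dimension. Restricting never increases the norm.

### 1.2 The Problem

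Bellare showed that the functions of degree 1 are the parities, up to sign. He noted that conjunctions have degree at most 2, and placed them one step above the parities in what he called the degree hierarchy [Be, Section 4]. Does this hierarchy really proceed in steps? That is, does every degree have a next one, and if so, how are the degrees arranged? Nothing obvious prevents $D$ from being dense from some point on.

The exact results we know of concern the smallest values. Saeki [Sae] and Mudge and Pham [MP] determined the first few norms of $\{0,1\}$-valued functions on abelian groups. On the cube, such a function has norm $0$, norm $1$, or norm at least $3/2$ [GS, Proposition 1.2].

For larger norms there are structure theorems. Green and Sanders [GS] write a $\{0,1\}$-valued function of norm at most $M$ as a signed sum of boundedly many subspace indicators, and Sanders [San] shows that $\exp(M^{3+o(1)})$ suffice. A sum of this kind may have norm far above $M$, so these theorems do not characterize the functions obeying a given bound.

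Neighboring settings suggest that there should be no next degree. For odd $r$, the indicator of $\{0,1\}\subset\mathbb Z/r\mathbb Z$ has norm $2/(r\sin\frac{\pi}{2r})$, and these numbers decrease to $4/\pi$. The matrix analogue of $L$ is the Schur multiplier norm, and Levene [Le] recently showed that its values on infinite $0$–$1$ matrices fill a half-line.

### 1.3 Our Solution

The cube behaves differently. Our main theorem shows that the exact value of the degree is a local matter.

**Theorem 1.1 (Main Theorem)** *Let $d=p/q\ge1$, where $p,q$ are positive integers, and let $f$ be boolean. If $\deg(f)>d$, then $f$ has a restriction of dimension at most $2^{O(d)}\log(2q)$ and degree $>d$. If $\deg(f)=d$, then $f$ has a restriction of such dimension and degree exactly $d$.*

The tools behind this theorem also give the shape of the hierarchy.

**Theorem 1.2** *The set $D$ is well-ordered, of order type $\omega^\omega$. If $(d_\alpha)_{\alpha<\omega^\omega}$ lists it in increasing order, then*
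$$d_m=2-2^{-m}\quad(m=0,1,2,\dots),\qquad\qquad d_{\omega^k}=k+1\quad(k=1,2,\dots).$$

So Bellare's normalization, which he chose for convenience, has an intrinsic meaning: each unit of degree contributes one factor of $\omega$. We also show that the functions of degree below 2 are exactly the conjunctions of parities, multiplied by a signed parity.

For real $d\ge 1$, let $d^+$ be the least degree greater than $d$. We can say how far away it is.

**Theorem 1.3** *For $d=p/q\ge1$ we have $d^+-d\ge(2q)^{-2^{O(d)}}$. For $d=k+1-2^{-b}$, with integers $k\ge3$ and $b\ge0$, we have $d^+-d\le 2^{-2^{\Omega(k)}(b+1)}$. In particular,*
$$k^+-k=2^{-2^{\Theta(k)}}.$$

The examples here are decision trees with two-term DNF formulas at the leaves. They also show that the dimension in the main theorem must grow exponentially with $d$ and logarithmically with $q$.

The idea of the proofs is to split a function of norm $M$ into $O(M)$ integer-valued pieces, each of which is essentially a function of $2^{O(M)}$ variables. Two pieces can either be merged into one, or have nearly disjoint spectra. After merging, the sum of the norms of the pieces is a number with a short binary expansion. The norm of the function is very close to this number, and the triangle inequality says on which side it lies.

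For the qualitative statements, the splitting could be taken from [GS]. The sharp rates need the decomposition proved below, which has few pieces but does not improve the number of subspaces in [San].

Other quantities are known to have well-ordered sets of values. Two examples are the defects of integer complexity [Al] and, in the reverse order, the satisfaction probabilities of $k$-CNF formulas [Ta]. We know of no earlier result of this kind for the spectral norm.

### 1.4 Applications

**Forbidden restrictions.** Call a boolean function an *obstruction* for $d$ if it has degree $>d$ while all its proper restrictions have degree $\le d$. A function has degree at most $d$ exactly when none of its restrictions is an obstruction.

**Theorem 1.4** *Every real $d\ge1$ has finitely many obstructions. For an integer $k$, the largest obstruction has $2^{\Theta(k)}$ variables.*

**Recognizing norms.** There is an algorithm that decides whether a given rational number is the spectral norm of some boolean function.

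**Proper learning.** For fixed $d$, the functions of degree at most $d$ can be learned exactly with $O(n^2)$ membership and equivalence queries, using only hypotheses of degree at most $d$.

## 2 Preliminaries

Logarithms are to base 2. Implied constants are absolute and effective unless we say otherwise. We write $\mathbf E_C$ for the average over a set $C$. We use the following standard facts.

**(F1)** We have $\max|f|\le L(f)$, $L(f+g)\le L(f)+L(g)$ and $L(fg)\le L(f)L(g)$. The last is an equality if $g$ is a parity, or if $f$ and $g$ depend on disjoint sets of variables. A flat $C$ has $L(1_C)=1$. If its codimension is $j\ge1$, then $L(1-2\cdot1_C)=3-2^{2-j}$.

**(F2)** Let $C=x+V$ be a flat. The coefficients of $f|_C$ are indexed by the cosets $B$ of $V^\perp$, and the coefficient at $B$ is $\sum_{z\in B}\widehat f(z)\chi_z(x)$. In particular $L(f|_C)\le L(f)$.

**(F3)** For a subspace $W$, let $f_W=\sum_{z\in W}\widehat f(z)\chi_z$. This is the result of averaging $f$ over each coset of $W^\perp$, and $L(f)=L(f_W)+L(f-f_W)$. If $e$ is constant on the cosets $C$ of $W^\perp$, then Cauchy–Schwarz and Parseval give $L(e)^2\le\sum_Ce(C)^2$.

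**(F4)** If $L(f)\le M$, then at most $8M^2$ coefficients have absolute value at least $1/(8M)$. The squares of the remaining coefficients sum to at most $1/8$.

**(F5)** The degree of a boolean function of $t$ variables is a multiple of $2^{-t-1}$.

A *universal decision tree* has an arbitrary boolean function at each node. Internal nodes branch on the values of their functions, and leaves output theirs. The *weight* of a leaf labeled $g$ is $L(g)$. The weight of a tree with root $g$ and subtrees $T_-,T_+$ is $w(T)=\deg(g)[w(T_-)+w(T_+)]$. Bellare's theorem [Be, Theorem 3.7] states that $L(T)\le w(T)$.

## 3 Main Theorem

We work with integer-valued functions. The first step is to say when such a function is essentially a function of few variables.

**Definition 3.1** *A* frame *for $f$ is a pair of subspaces $Z\subseteq Y$ such that $\widehat f$ vanishes outside $Y$ and is constant on each coset of $Z$. Its* width *is $\dim Y-\dim Z$. The* distance *between frames $(Z,Y)$ and $(Z',Y')$ is*
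$$\max(\dim Z,\dim Z')-\dim(Z\cap Z').$$

Equivalently, $(Z,Y)$ is a frame if $f$ vanishes outside $Z^\perp$ and is constant on each coset of $Y^\perp$. For example, the indicator of a subspace has a frame of width 0.

**Lemma 3.2** *Let $f_1,\dots,f_r$ be integer-valued, with frames $(Z_i,Y_i)$ of width at most an integer $w$. Let $S=\sum_iL(f_i)$.*

1. *Each $L(f_i)$ is a multiple of $2^{-w}$.*
2. *If frames $i$ and $j$ are at distance $\delta$, then $f_i+f_j$ has a frame of width at most $2w+2\delta$.*
3. *If all pairwise distances are at least $t$, then $0\le S-L(\sum_if_i)\le r^2S\,2^{2w-t}$.*

**Proof:** (1) For $z\in Y_i$, the number $|Z_i|\widehat{f_i}(z)$ is the average of $f_i\chi_z$ over $Z_i^\perp$. This function is a constant integer on each of the $|Y_i|/|Z_i|$ cosets of $Y_i^\perp$ in $Z_i^\perp$. So the average is a multiple of $2^{-w}$. Now sum absolute values, taking one $z$ from each coset of $Z_i$ in $Y_i$.

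(2) Use the frame $(Z_i\cap Z_j,\ Y_i+Y_j)$. The space $Z_i+Z_j$ has codimension at most $2w$ in $Y_i+Y_j$, and $Z_i\cap Z_j$ has codimension at most $2\delta$ in $Z_i+Z_j$.

(3) Any real numbers satisfy
$$0\le\sum_i|a_i|-\Big|\sum_ia_i\Big|\le2\sum_{i<j}\min(|a_i|,|a_j|).$$
Take $a_i=\widehat{f_i}(z)$ and sum over $z$. The minimum for the pair $i,j$ is at most $S/\max(|Z_i|,|Z_j|)$. It vanishes outside $Y_i\cap Y_j$, a set of size at most $2^{2w}|Z_i\cap Z_j|$. So its sum over $z$ is at most $S2^{2w-t}$. ■

The next lemma finds a subspace that carries a fixed amount of the norm and is not much larger than it has to be. Its proof is a weighted form of the energy increment argument of Green and Tao [GT]. For $M\ge1$ put
$$P(M)=(2+2^{21}M^4)\log M+8M^2.$$

**Lemma 3.3** *Let $g\ne0$ be integer-valued with $L(g)\le M$. Then there is a subspace $W$ with $L(g_W)\ge3/4$ and $\dim W\le\log(1/\mathbf E[g^2])+P(M)$.*

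**Proof:** For a function $h$ define
$$N(h)=\sum_xh(x)^2,\qquad Q(h)=\sum_{x_1+x_2+x_3+x_4=0}\ \prod_{i=1}^4h(x_i)=2^{3n}\sum_z\widehat h(z)^4 .$$
Hölder's inequality gives $N(h)^3\le L(h)^2Q(h)$. If $h$ is integer-valued, then $|\widehat h(z)|\le2^{-n}N(h)$, so $Q(h)\le N(h)^3$.

Let $\theta=2^{-20}M^{-4}$. Among the flats $C$ with $h=g1_C\neq0$, choose one maximizing $Q(h)/N(h)^{3-\theta}$, and of least dimension subject to this. Comparison with the whole cube gives $N(h)^\theta\ge N(g)^\theta/M^2$. Since $N(h)\le M^2|C|$,
$$\operatorname{codim}C\le\log(1/\mathbf E[g^2])+(2+2/\theta)\log M.\tag{1}$$

Take any parity that is not constant on $C$. It cuts $C$ into two halves and $h$ into $h_0+h_1$. Both parts are nonzero, by minimality of the dimension. Let $\alpha\ge\beta>0$ be the two fractions $N(h_i)/N(h)$, so that $\alpha+\beta=1$.

A quadruple in $C$ that sums to zero has an even number of points in each half. By Cauchy–Schwarz, therefore,
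$$Q(h)=Q(h_0)+Q(h_1)+6\cdot2^{3n}\sum_z\widehat{h_0}(z)^2\,\widehat{h_1}(z)^2\le Q(h_0)+Q(h_1)+6\sqrt{Q(h_0)Q(h_1)}.$$
The maximality of $C$ now yields
$$1\le\alpha^{3-\theta}+\beta^{3-\theta}+6(\alpha\beta)^{(3-\theta)/2}.\tag{2}$$
The right side is at most $1-\beta+7\beta^{5/4}$, so $\beta\ge7^{-4}>2^{-12}$. Using this bound in (2), we get
$$1-12\theta\le2^{-12\theta}\le\alpha^3+\beta^3+6(\alpha\beta)^{3/2}=1-3\alpha\beta(\sqrt\alpha-\sqrt\beta)^2\le1-3\cdot2^{-14}(\alpha-\beta)^2.$$
Hence $\alpha-\beta\le1/(4M^2)$.

Put $\mu=\mathbf E_C[g^2]$. We have shown that every nonconstant coefficient of $g^2|_C$ has absolute value at most $\mu/(4M^2)$. Since $L(g^2|_C)\le M^2$, integrality and Parseval give
$$\mu\le\mathbf E_C[g^4]\le\mu^2+\mu/4.$$
Thus $\mu\ge3/4$.

By (F4), there are at most $8M^2$ coefficients of $g|_C$ whose squares sum to at least $5/8$. Their absolute values then sum to at least $3/4$. Write $C=x+V$, and let $W$ be spanned by $V^\perp$ and the cosets that index these coefficients. The lemma follows from (F2) and (1). ■

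We can now split a function into a few narrow pieces. As in [GS], each piece is obtained by averaging over a subspace and rounding. We arrange that the rounding error is small in spectral norm, which lets us continue with a remainder that is exactly integer-valued.

**Lemma 3.4** *Let $M\ge1$. An integer-valued $f$ with $L(f)\le M$ is a sum of at most $2M$ integer-valued functions, each of norm at most $2M$ and with a frame of width $2^{O(M)}$.*

**Proof:** For $f\ne0$ we find an integer-valued $h$ with a frame of width $2^{O(M)}$ and with $L(f-h)\le L(f)-\frac12$. Then $L(h)\le2M$ by the triangle inequality, and repeating the step proves the lemma.

*Setup.* Given a subspace $W$, let $h$ be $f_W$ rounded to a nearest integer, and let $e=f_W-h$. Put $s=\dim W+\log\mathbf E[f^2]$. For each coset $C$ of $W^\perp$, let $v(C)=\mathbf E_C[(f-h)^2]$.

Since $f-h$ is integer-valued, $|e(C)|\le v(C)$. Since $h(C)$ is at least as close to $\mathbf E_C[f]$ as $0$ is, $v(C)\le\mathbf E_C[f^2]$. Therefore
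$$\sum_Cv(C)\le\sum_C\mathbf E_C[f^2]=2^s.\tag{3}$$

*Choosing $W$.* Start with the subspace given by Lemma 3.3, so that $L(f_W)\ge3/4$ and $s\le P(M)$. As long as $\sum_Ce(C)^2>1/16$, enlarge $W$ as follows. By (3), some coset $C$ has $v(C)>2^{-s-4}$.

- Suppose $|e(C)|\le1/4$. Apply Lemma 3.3 to $(f-h)|_C$, which has norm at most $M+1$. We get a space of indices, of dimension at most $s+4+P(M+1)$, on which the coefficients have total absolute value at least $3/4$. The constant coefficient $e(C)$ accounts for at most $1/4$. The others are coefficients of $f|_C$.
- Suppose $|e(C)|>1/4$. Then $f|_C$ has variance at least $|e(C)|-e(C)^2\ge3/16$. By (F4), it has at most $8M^2$ nonconstant coefficients whose squares sum to at least $1/16$. Their absolute values sum to at least $1/4$.

In either case the indices are cosets of $W$, and we replace $W$ by the span of $W$ and these cosets. By (F2), $L(f_W)$ increases by at least $1/4$. So there are at most $4M$ enlargements.

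Let $P'=P(M+1)+4$. By induction, $s\le(2^{j+1}-1)P'$ after $j$ enlargements. When the process stops, we thus have $s\le2^{O(M)}$. We also have $L(e)\le1/4$ by (F3), and so
$$L(f-h)\le L(f-f_W)+L(e)\le L(f)-\tfrac12 .$$

*Bounding the width.* This step is a standard use of a Rudin-type inequality [Ru]. Among the cosets on which $h\ne0$, choose a maximal family $C_1,\dots,C_m$ that is linearly independent in $\mathbb F_2^n/W^\perp$. Then $h$ vanishes outside their span, so it has a frame of width $m$. Assume $m\ge1$.

For $z$ uniform in $W$, define
$$H(z)=\sum_Ch(C)\chi_z(C)=|W|\,\widehat h(z),\qquad R(z)=\sum_{i=1}^m\operatorname{sign}(h(C_i))\,\chi_z(C_i).$$
We have $\mathbf E|H|=L(h)\le2M$. Since $|h|\le2|f_W|$, we also have $|H|\le\sum_Ch(C)^2\le2^{s+2}$. The variable $R$ is a sum of $m$ independent uniform signs. Splitting according to whether $|R|\le m/(4M)$, and using Hoeffding's inequality, we get
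$$m\le\sum_i|h(C_i)|=\mathbf E[HR]\le\frac m2+2^{s+2}\,m\cdot2\exp\Big(-\frac{m}{32M^2}\Big).$$
It follows that $m\le32M^2(s+4)\le2^{O(M)}$. ■

The last lemma is the main theorem for functions whose norm is known to be bounded.

**Lemma 3.5** *Let $f$ be integer-valued with $L(f)\le M$, where $M\ge1$, and let $q$ be a positive integer. There is a subspace $U$ of dimension at most $2^{O(M)}\log(2q)$ such that, for every integer $p$,*
$$L(f)>p/q\ \Rightarrow\ L(f|_U)>p/q,\qquad\qquad L(f)=p/q\ \Rightarrow\ L(f|_U)=p/q.$$

**Proof:** *Separating the pieces.* Decompose $f$ by Lemma 3.4. Let $w$ be the least integer that bounds all the widths and satisfies $2^w\ge\max(2q,16M^4)$. While two frames are at distance less than $6w$, merge the two pieces and replace $w$ by $14w$. By Lemma 3.2(2), $w$ remains a bound on the widths.

There are at most $2M$ merges. So we end with $w\le2^{O(M)}\log(2q)$ and $f=f_1+\dots+f_r$, where $r\le2M$ and the frames $(Z_i,Y_i)$ are at pairwise distance at least $6w$. The number $S=\sum_iL(f_i)$ is at most $4M^2$. By Lemma 3.2, it is a multiple of $2^{-w}$ and
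$$S-2^{-3w}\le L(f)\le S.\tag{4}$$

*Choosing $U$.* Let $U$ be spanned by the following vectors, which we regard as linear forms on the Fourier indices.

- (a) For each $i\le j$, take at most $2w$ vectors in $(Z_i+Z_j)^\perp$ that together distinguish the cosets of $Z_i+Z_j$ in $Y_i+Y_j$.
- (b) For each pair $i\ne j$, named so that $\dim Z_i\ge\dim Z_j$, take $6w$ vectors in $Z_j^\perp$ that are linearly independent as forms on $Z_i$. These exist because $Z_i\cap Z_j$ has codimension at least $6w$ in $Z_i$.

Then $\dim U\le4wr^2\le2^{O(M)}\log(2q)$.

Let $\pi$ be the quotient map modulo $U^\perp$. Write $\widehat{f_i}=\sum_Bc_{i,B}\,\nu_B$, where $B$ runs over the cosets of $Z_i$ in $Y_i$ and $\nu_B$ is the uniform probability distribution on $B$. By (F2), the transform of $f_i|_U$ is $\sum_Bc_{i,B}\,\nu_{\pi B}$. So $(\pi Z_i,\pi Y_i)$ is a frame for $f_i|_U$, of width at most $w$. By (b), these frames are still at pairwise distance at least $6w$.

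Suppose that a coset $B$ of $Z_i$ in $Y_i$ is disjoint from a coset $B'$ of $Z_j$ in $Y_j$. Then they lie in different cosets of $Z_i+Z_j$. By (a), $\pi B$ and $\pi B'$ are disjoint too. This has two consequences.

First, taking $i=j$ shows that $L(f_i|_U)=L(f_i)$. By Lemma 3.2(3), the inequalities (4) therefore hold for $f|_U$, with the same $S$.

Second, $L(f)=S$ holds exactly when cosets whose coefficients $c_{i,B}$ and $c_{j,B'}$ have opposite signs are always disjoint. This property survives $\pi$. So $L(f)=S$ implies $L(f|_U)=S$.

*Conclusion.* If $S\ne p/q$, then $|S-p/q|\ge2^{-w}/q>2^{-3w}$. Thus if $L(f)>p/q$, then $S>p/q$ and $L(f|_U)\ge S-2^{-3w}>p/q$. If $L(f)=p/q$, then (4) forces $S=p/q$, and so $L(f|_U)=p/q$. ■

**Proof of Theorem 1.1:** Degree $d$ corresponds to norm $2d-1=(2p-q)/q$. If $\deg(f)=d$, apply Lemma 3.5 with $M=2d-1$.

If $\deg(f)>d$, first replace $f$ by a restriction of least dimension that has degree $>d$. This dimension is positive, since constants have degree 1. On each half of its cube, the new function has norm at most $2d-1$. Bellare's bound for a tree with one variable at the root then gives $L(f)\le4d-2$. Now apply Lemma 3.5 with $M=4d-2$. ■

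## 4 The hierarchy of degrees

We begin at the bottom. The first half of the next proof uses the parallelogram argument of [GS, Proposition 1.2]. The second half uses a restriction step from [STV] (see also [TWXZ]).

**Proposition 4.1** *A boolean function has degree below 2 if and only if it equals $\pm\chi_z(1-2\cdot1_C)$ for some $z$ and some flat $C$. Hence the degrees below 2 are the numbers $2-2^{-m}$, $m\ge0$.*

**Proof:** By (F1), functions of this form have exactly the stated degrees. Conversely, suppose $L(f)<3$. Let $a\ge b$ be the two largest absolute values of coefficients of $f$.

Suppose first that $a\ge1/2$. After multiplying by a signed parity, we may assume $\widehat f(0)=a$. Then $f=1-2\cdot1_A$ for a set $A$ of density $\alpha=(1-a)/2\le1/4$, and
$$L(f)=1+2L(1_A)-4\alpha.$$
Thus $L(1_A)<3/2$. A nonempty set that is not a flat contains exactly three points of some two-dimensional flat, and there its indicator has norm $3/2$. So $A$ is empty or a flat, and $f$ has the required form. A flat of codimension at least 3 gives $L(f)\ge5/2$, so we have also proved the following.

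$(*)$ *A boolean function of norm below $5/2$ that has a coefficient of absolute value above $1/2$ is a signed parity.*

It remains to rule out $a<1/2$. Parseval gives $1\le aL(f)$, so $a>1/3$. It also gives $1\le a^2+b(L(f)-a)$, so $b>9/32$. Let $z_1,z_2$ index the two largest coefficients. Put $y=z_1+z_2$, and let $\sigma$ be the sign of $\widehat f(z_1)\widehat f(z_2)$.

Let $g$ be the restriction of $f$ to the flat $\chi_y=\sigma$. Up to sign, its coefficients are the numbers $\widehat f(z)+\sigma\widehat f(z+y)$, one for each pair $\{z,z+y\}$. Because $f^2=1$, the products $\sigma\widehat f(z)\widehat f(z+y)$ over these pairs sum to zero. One of them is $ab$, so the negative ones have total absolute value at least $ab$.

In a pair with negative product, both coefficients are at most $b$ in absolute value. Hence the smaller absolute values in these pairs sum to at least $a$. It follows that $L(g)\le L(f)-2a<7/3$. But $g$ has a coefficient of absolute value $a+b>1/2$. By $(*)$ we get $a+b=1$, contradicting $a<1/2$. ■

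Let $\Lambda=2D-1$ be the set of norms of boolean functions. Decision trees give a convenient way to produce its elements.

**Proposition 4.2** *The set of weights of universal decision trees is exactly $\Lambda$. In particular, $\Lambda$ is closed under addition.*

**Proof:** Every norm is the weight of a one-node tree. Conversely, given a tree, let each node read its own private copy of the variables. Then multiply each label by a private new $\pm1$ variable. The weight is unchanged, and every label now has mean zero.

We show by induction that such a tree has mean zero and norm equal to its weight. Write
$$T=\tfrac12(1-g)T_-+\tfrac12(1+g)T_+.$$
The functions $g,T_-,T_+$ depend on disjoint variables and have mean zero. So $T$ has mean zero, and the two summands have norms $\deg(g)L(T_-)$ and $\deg(g)L(T_+)$. Every parity in the first summand involves a variable of $T_-$, and no parity in the second does. Hence the norms add.

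A root of degree 1 with two leaves gives closure under addition. ■

Next we look at limits. For $X\subseteq\mathbb R$, let $X'$ be its set of accumulation points, and let $X^{(k)}$ be the result of applying this operation $k$ times. We write $2X=\{2x:x\in X\}$.

Let $\mathcal N$ be the set of norms of nonzero integer-valued functions. Let $\mathcal O\supseteq\Lambda$ be the set of norms of functions whose values are all odd integers. If $u$ is a new $\pm1$ variable, then $L(f+ug)=L(f)+L(g)$. Therefore
$$\mathcal N+\mathcal N\subseteq\mathcal N,\qquad\mathcal O+2\mathcal N\subseteq\mathcal O.\tag{5}$$

The next lemma says that norms can accumulate only by splitting. A related splitting of the norm in a limit drives the proof of Cohen's idempotent theorem in [IA].

**Lemma 4.3** *The set $\mathcal N$ is well-ordered. Moreover, $\mathcal N'\subseteq\mathcal N+\mathcal N$ and $\mathcal O'\subseteq\mathcal O+2\mathcal N$.*

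**Proof:** Let $f^1,f^2,\dots$ be a sequence of integer-valued functions whose norms are distinct and converge to $\lambda$. By Lemma 3.4, each is a sum of boundedly many pieces of bounded norm and width. If the $f^j$ are odd-valued, we instead decompose $(f^j-1)/2$, double the pieces, and add the constant 1 as a further piece. Then one piece is odd-valued and the rest are even-valued, and merging preserves this.

Pass to a subsequence on which the number of pieces is constant. If the distance between some two pieces does not tend to infinity, pass to a subsequence on which it is bounded, and merge them. The widths stay bounded by Lemma 3.2(2). After finitely many such steps, all pairwise distances tend to infinity.

By Lemma 3.2(1), the norm of each piece now takes only finitely many values. So we may assume that these norms are constant, with sum $S$. Lemma 3.2(3) gives $L(f^j)\le S$ and $L(f^j)\to S$. Thus $S=\lambda$, and the sequence of norms was not decreasing. This proves that $\mathcal N$ is well-ordered.

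At least two pieces are nonzero, since otherwise $L(f^j)=S$ for all $j$ in the subsequence. Together with (5), this gives both inclusions. ■

**Proof of Theorem 1.2:** The set $\Lambda\subseteq\mathcal N$ is well-ordered, and Proposition 4.1 gives the values $d_m$. We claim that
$$\min\Lambda^{(k)}=2k+1.\tag{6}$$

By (5) and Lemma 4.3, the sets $\mathcal N$ and $\mathcal O$ are closed. If $A,B\subseteq[1,\infty)$ are closed, then so is $A+B$, and $(A+B)'\subseteq(A'+B)\cup(A+B')$. Induction on $k$ now gives
$$\Lambda^{(k)}\subseteq\mathcal O^{(k)}\subseteq\mathcal O+\underbrace{2\mathcal N+\dots+2\mathcal N}_{k}\subseteq[2k+1,\infty).$$

For the other direction, let $f$ be boolean on $\mathbb F_2^n$. Add $m$ dummy variables and change the sign of the value at the origin, obtaining $F_m$. This subtracts $2^{1-n-m}f(0)$ from each of the $2^{n+m}$ coefficients, so $L(F_m)\to L(f)+2$. Since $\sum_z\widehat f(z)=f(0)$, some coefficient of $f$ has the sign of $f(0)$. So there is cancellation, and $L(F_m)<L(f)+2$. Hence $\Lambda+2\subseteq\Lambda'$, and therefore $\Lambda^{(j)}+2\subseteq\Lambda^{(j+1)}$ for every $j$. As $1\in\Lambda$, this proves (6).

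We use two standard facts about a well-ordered set $X\subseteq\mathbb R$. Both follow by induction on $k\ge1$.

- The supremum of a bounded subset of $X$ of order type $\omega^k$ lies in $X^{(k)}$.
- If $x\in X^{(k)}$ and $y<x$, then $X\cap(y,x)$ has order type at least $\omega^k$.

By the second fact and (6), $\Lambda\cap[1,2k+1)$ has order type at least $\omega^k$. If the type were larger, its first $\omega^k$ elements would have supremum below $2k+1$, contradicting the first fact and (6). Also $2k+1\in\Lambda$, since $\Lambda$ contains 1 and is closed under addition. So $d_{\omega^k}=k+1$, and $D$ has order type $\sup_k\omega^k=\omega^\omega$. ■

## 5 A special class of decision trees

We now build functions whose degree exceeds a simple number by very little. The norm of a two-term DNF formula has a negative first-order term and a positive second-order term. We let each formula cancel the second-order term of the previous one.

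**Proposition 5.1** *Let $k\ge3$ and $b\ge0$ be integers. Put*
$$d=k+1-2^{-b},\qquad m=\lfloor(2k+1)/7\rfloor,\qquad t=2^m(b+4)-4.$$
*There is a boolean function of degree exactly $d+2^{-t}$. Each of its restrictions of degree $>d$ has dimension at least $t-1$.*

**Proof:** For $a\ge2$, let $A$ and $B$ be the $\{0,1\}$-indicators of conjunctions on two disjoint sets of $a$ variables. The $\pm1$ form of their disjunction is $F_a=2(1-A)(1-B)-1$. The product $(1-A)(1-B)$ has norm $4(1-2^{-a})^2$ and mean $(1-2^{-a})^2\ge1/2$. So
$$L(F_a)=8(1-2^{-a})^2-1=7-2^{4-a}+2^{4-(2a+1)}.$$

Let $a_i=2^{i-1}(b+4)-1$, so that $a_{i+1}=2a_i+1$. Take a tree with parities at all internal nodes, whose leaves are $F_{a_1},\dots,F_{a_m}$ together with $2k+1-7m$ constants. Its weight is the sum of the norms of its leaves. This sum telescopes to
$$2k+1-2^{4-a_1}+2^{4-a_{m+1}}=2(d+2^{-t})-1.$$
Proposition 4.2 gives a boolean function with this norm.

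A restriction of degree $>d$ has its degree in $(d,d+2^{-t}]$. Since $t>b$, this interval contains no multiple of $2^{1-t}$. By (F5), the restriction has dimension at least $t-1$. ■

Here $t\ge2^{m-1}(b+4)\ge2^{\Omega(k)}(b+1)$, and $d$ has denominator $q=2^b$. So the main theorem is optimal up to the constant in the exponent.

**Proof of Theorem 1.3:** The upper bound on the gap is Proposition 5.1. For the lower bound, apply the main theorem at $d$ to a function of degree $d^+$. We get a restriction of dimension $s\le2^{O(d)}\log(2q)$ whose degree lies in $(d,d^+]$, and hence equals $d^+$. By (F5), $d^+-d\ge2^{-s-1}/q$. Taking $q=1$ and $b=0$ gives the statement about $k^+$. ■

## 6 Applications

### 6.1 Forbidden Restrictions

**Proof of Theorem 1.4:** Choose a rational $p/q$ in $[d,d^+)$. A degree exceeds $d$ if and only if it exceeds $p/q$. So the main theorem bounds the number of variables of an obstruction for $d$, and there are only finitely many obstructions.

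For $d=k$ the bound is $2^{O(k)}$. For $k\ge3$, the function of Proposition 5.1 with $b=0$ has an obstruction among its restrictions. That obstruction has at least $2^{\lfloor(2k+1)/7\rfloor+2}-5$ variables. ■

### 6.2 Recognizing Norms

**Theorem 6.1** *There is an algorithm that, given a rational $d\ge1$, decides whether $d\in D$, computes $d^+$, and lists the obstructions for $d$.*

**Proof:** Examine all boolean functions whose number of variables is at most the bound in the main theorem. They include a function of degree $d$ if one exists, a function of degree $d^+$, and every obstruction. ■

### 6.3 Proper Learning

In exact learning, a membership query asks for a value of the target. An equivalence query proposes a hypothesis, and receives a counterexample unless the hypothesis is correct. Hegedüs [He] and Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [HPRW] showed that short certificates of non-membership in a class allow a learner to keep all its hypotheses inside the class. Obstructions are such certificates. The following result counts queries and makes no claim about running time.

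**Theorem 6.2** *Fix a real $d\ge1$. The boolean functions on $\mathbb F_2^n$ of degree at most $d$ are exactly learnable with $O_d(n^2)$ membership and equivalence queries, using only hypotheses of degree at most $d$.*

**Proof:** By Lemma 3.4, a function in the class is specified by $O_d(1)$ subspaces and $O_d(1)$ bounded integers. So the class has $2^{O_d(n^2)}$ members.

Let $h$ be the pointwise majority of the members consistent with the answers so far. If $\deg(h)\le d$, propose $h$. Otherwise, by Theorem 1.4, $h$ has degree $>d$ on some flat of dimension $O_d(1)$. Query every point of that flat. The target has degree at most $d$ there, so it differs from $h$ at one of these points.

Unless we have finished, we thus obtain a point where the target differs from $h$. This eliminates at least half of the remaining candidates. ■

## 7 Extensions

For integer-valued functions, the limit points can be described completely.

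**Theorem 7.1** *The set $\mathcal N$ is closed and well-ordered, and $\mathcal N'=\mathcal N+\mathcal N$.*

**Proof:** After (5) and Lemma 4.3, only the inclusion $\mathcal N+\mathcal N\subseteq\mathcal N'$ remains. Let $f,g$ be nonzero integer-valued functions, which we may take to be on the same cube. Multiply $g$ by a signed parity so that $\widehat f$ and $\widehat g$ have opposite signs at some index. For $y\in\mathbb F_2^m$, put $F_m(x,y)=f(x)+g(x)1_{\{0\}}(y)$. Then
$$0<L(f)+L(g)-L(F_m)\le2^{1-m}L(g),$$
so $L(f)+L(g)\in\mathcal N'$. ■

We do not know whether $D$ itself is closed. The proofs above give $\Lambda+2\subseteq\Lambda'\subseteq\mathcal O+2\mathcal N$.

Bellare also considers the spectral norm under product distributions. Well-ordering fails there for every common bias. Let each bit equal 1 with probability $0<\beta<1/2$, and put $\rho=\beta+\sqrt{\beta(1-\beta)}$, so that $2\beta<\rho<1$. In the orthonormal product basis, the $\pm1$-valued conjunction of $n$ variables has norm $1+2\rho^n-4\beta^n$. These norms tend to 1 from above, so even the first step of the hierarchy disappears.
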